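# Trading Update Time against Prediction Time in Tree Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider streaming prediction in a binary Markov random field on a fixed tree $T$. The algorithm of Herbster, Pasteris and Vitale spends time proportional to the decomposition potential $\chi^*(T)$ on both updates and predictions. We ask how far either action can be accelerated at the expense of the other, and answer this for every tree, up to constant factors. The bounds concern zero-error cell-probe algorithms and the worst field on $T$, with real-valued data and marginals given to word precision. The two directions are governed by different decompositions of $T$. Predictions can be accelerated smoothly on many trees, but on every tree, update time $o(\chi^*(T))$ forces prediction time $2^{(1-o(1))\chi^*(T)}$. If the data are just the labels $-1,1,\emptyset$ and words have $O(\log n)$ bits, then on every $n$-vertex tree of bounded degree, update time $o(\log n)$ forces prediction time $n^{1-o(1)}$.

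## 1 Introduction

In the streaming model of Herbster, Pasteris and Vitale [1], a Markov random field with labels $\{-1,1\}$ is fixed on a tree $T$ with $n$ vertices. An *update* replaces or deletes the observation at a vertex. A *prediction* asks for the marginal at a vertex given the current observations. Their algorithm splits $T$ recursively, one vertex at a time. Either action then takes time proportional to the least height of such a splitting, the *decomposition potential* $\chi^*(T)$.

This prices the two actions equally, but streams are often unbalanced. A sensor network may report thousands of readings between two questions, and a classifier may be consulted thousands of times between two labels. On a given tree, how much cheaper can the frequent action be made?

Let $\chi_B(T)$ be the least height of a splitting in which *every* step may delete $B$ vertices. Let $\psi_B(T)$ be the least height when only the *first* step may do so, and later steps delete one vertex. Write $t_u$ and $t_p$ for the update and prediction times. We prove that for every tree $T$ and every integer $B\ge1$,

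$$\min\,(t_u/B+t_p)=\Theta(\chi_B(T)),\qquad \min\,(t_u+t_p/B)=\Theta(\psi_B(T)). \tag{1}$$

Within a factor of two, the left sides are the time per action in a stream with $B$ predictions per update, and in one with $B$ updates per prediction. Time is counted in probes of $w$-bit cells, where $w\ge80\lceil\log n\rceil$. Observations are log-likelihood ratios, and both they and the marginals have precision $2^{-w}$. The upper bounds (Theorem 8) are deterministic, worst-case, and valid for every field with potentials in $[2^{-w},1]$. The lower bounds (Theorem 14) use one such field on each tree, and allow amortisation and zero-error randomisation.

The two curves in (1) meet at $B=1$, at the running time of [1]. Elsewhere they are not determined by $\chi^*(T)$, as the following examples show.

| $T$ | $\chi_B(T)$ | $\psi_B(T)$ |
|---|---|---|
| any tree of bounded degree | $\Theta(1+\log n/\log(B+1))$ | $\Theta(\log(2+n/B))$ |
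| $m>B$ paths of length $L\ge2$ joined at a centre | $\Theta(1+\log L/\log(B+1))$ | $\Theta(\log L)$ |
| complete $\Delta$-ary tree with $d$ levels, $\Delta>B$ | $d$ | $d$ |

On a path, polylogarithmic update time buys prediction time $O(\log n/\log\log n)$. There is no such bargain in the other direction on any tree: update time $o(\chi^*(T))$ forces prediction time $2^{(1-o(1))\chi^*(T)}$ (Corollary 15).

The second lower bound in (1) survives if a prediction returns only the more probable label (Theorem 17). In [1] the observations are themselves just labels. Both lower bounds hold in that model when the relevant potential is large compared with $w$ (Theorem 16). For $w=O(\log n)$ this covers every tree of bounded degree and every $B\le n^{1-\Omega(1)}$. Some such condition is necessary, and we do not determine the trade-off for label observations on all trees.

**Related work.** Logarithmic time for both actions is due to Delcher et al. [3]; see also Acar et al. [4]. The tree-dependent bound is from [1, 2], and our algorithms are batched versions of theirs. We have found no published trade-off for this problem.

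Our lower bounds use the information-transfer method of Pătraşcu and Demaine [5]. For partial sums in an array they obtain a tight trade-off which, unlike (1), is symmetric in updates and queries. Pătraşcu and Thorup [6] showed that in dynamic connectivity, update time $o(\log n)$ forces query time $n^{1-o(1)}$. We use their certificate for a pair of time intervals, which builds on [5]. These results concern hard instances designed for the proof, whereas here the tree is given.

Czerwiński, Nadara and Pilipczuk [7] showed that a tree of tree-depth $d$ contains a subcubic subtree with $2^{\Omega(d)}$ vertices. Lemma 6 extends this to every batch size. Optimality on each fixed tree has recently been obtained for decremental minima and sums [8, 9].

## 2 Decomposing a tree in batches

We define the two potentials in Section 2.2 and show that they are attained by decompositions suitable for inference. In Section 2.3 we find the subtrees that force them to be large.

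### 2.1 Preliminaries

Root $T$ at an arbitrary vertex $r$, and assume $n\ge3$. Subtrees are connected, and we identify them with their vertex sets. The *top* of a subtree is its vertex nearest to $r$. A subtree is *$\Delta$-ary* if each of its vertices has at most $\Delta$ children in it, and *binary* if $\Delta=2$. We write $\partial S$ for the set of vertices outside $S$ that are adjacent to $S$. A vertex counts as its own ancestor, and $\log$ is to base two. The next two lemmas are folklore.

**Lemma 1.** *If a family of subtrees has no $B+1$ pairwise disjoint members, then some set of at most $B$ vertices meets every member.*

*Proof.* Take a member whose top is deepest. Every member that meets it contains this top. Select the top, discard the members containing it, and repeat. The members taken are pairwise disjoint, so there are at most $B$ of them. □

**Lemma 2.** *Let $S$ be a $\Delta$-ary subtree with some vertices marked, and let $s\ge1$ be an integer. Then $S$ can be partitioned into subtrees, called pieces, with at most $\Delta s$ marks each, so that every piece not containing the top of $S$ has at least $s$ marks.*

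*Proof.* Repeatedly cut off a deepest vertex having at least $s$ marks among its remaining descendants, together with those descendants. Such a piece has at most $\Delta(s-1)+1$ marks. Anything left at the end is the top piece. □

### 2.2 The two batched potentials

**Definition 3.** *For a forest, $\chi_B$ is the maximum of $\chi_B$ over its components, and $\chi_B(\emptyset)=0$. For a tree $S$,*

$$\chi_B(S):=1+\min_{1\le|X|\le B}\chi_B(S-X),\qquad \psi_B(S):=1+\min_{1\le|X|\le B}\chi_1(S-X).$$

By induction, $\chi_B$ cannot increase on passing to a subtree. The quantity $\chi_1=\psi_1$ is the tree-depth. The potential $\chi^*(T)$ of [1] is the tree-depth of $T$ with its leaves removed, so $\chi^*(T)\le\chi_1(T)\le\chi^*(T)+1$.

The table in Section 1 is easily checked. For bounded degree, deleting $B$ vertices leaves $O(B)$ components, and by Lemma 1 we can make them all have size at most $n/(B+1)$. In the other two examples, deleting $B$ vertices leaves a whole branch at the centre intact.

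**Lemma 4.** *If $B<(A+1)^j$ then $\chi_A(T)\le j\chi_B(T)$. Also $\chi_1(T)\le\psi_B(T)+\log B$.*

*Proof.* Suppose a tree contains fewer than $(A+1)^j$ vertices of a set $X$. By Lemma 1 we can delete at most $A$ vertices so that each component contains fewer than $(A+1)^{j-1}$ of them. Hence $j$ such steps remove all of $X$. The first claim follows by doing this at each level. For the second, do it once, with $A=1$ and $j=\lfloor\log B\rfloor+1$. □

A *decomposition* starts from the component $T$ and gives each component $S$ a nonempty *block* $X_S\subseteq S$. The children of $S$ are the components of $S-X_S$. The height is the number of components on a longest chain. We call the decomposition *narrow* if $|\partial S|\le2$ for every component, which corresponds to exposure two in [1].

**Lemma 5.** *$T$ has a narrow decomposition of height at most $\chi_B(T)$ whose blocks have size at most $2B$. It also has one of height at most $\psi_B(T)$ in which $|X_T|\le2B$ and all other blocks have size at most $2$.*

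*Proof.* Suppose $|\partial S|\le2$, and let $Y\subseteq S$ attain the relevant minimum in Definition 3. The smallest subtree $R$ containing $Y\cup\partial S$ has at most $|Y|+2$ leaves. It therefore has at most $|Y|$ vertices of degree three or more, all in $S$. Add them to $Y$ to form $X_S$.

The neighbours of a child of $S$ lie in $R$. If there were three, their median would be a vertex of the child with degree at least three in $R$, which is impossible. Each child lies within a component of $S-Y$, so recursion gives the stated heights. □

### 2.3 Subtrees that witness a large potential

**Lemma 6.** *Every subtree $S$ contains a $(B+1)$-ary subtree with at least $(1+B/2)^{\chi_B(S)-1}$ vertices.*

*Proof.* Put $\Delta=B+1$, and let $N(S)$ be the largest size of a $\Delta$-ary subtree of $S$. Call a $\Delta$-ary subtree of $S$ *large* if it has more than $2N(S)/(\Delta+1)$ vertices. We claim that there are no $\Delta$ disjoint large subtrees.

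Suppose $S_1,\dots,S_\Delta$ are such subtrees, numbered by nondecreasing depth of their tops. Let the *spine* be the union of the paths from the top of $S$ to their tops. The spine children of a vertex of $S_i$ lead to tops of distinct subtrees $S_j$ with $j>i$, so there are at most $\Delta-i$ of them. The part of $S_i$ off the spine consists of branches, at most $\Delta$ of which hang from any one spine vertex. At each spine vertex of $S_i$ keep the $i$ largest branches, or all of them if there are fewer.

The spine and the kept branches form a $\Delta$-ary subtree containing at least a fraction $i/\Delta$ of each $S_i$. Its size exceeds

$$\frac{2N(S)}{\Delta+1}\sum_{i=1}^{\Delta}\frac i\Delta=N(S),$$

a contradiction.

By Lemma 1, at most $B$ vertices meet all large subtrees. After deleting them, each component $S'$ has $N(S')\le N(S)/(1+B/2)$. The lemma follows by induction. □

**Lemma 7.** *If $\psi_B(T)\ge2$, then $T-r$ contains $B$ disjoint binary subtrees, each with at least $(3/2)^{\psi_B(T)-2}$ vertices.*

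*Proof.* By Definition 3, no $B$ vertices meet all subtrees $S$ with $\chi_1(S)\ge\psi_B(T)-1$. Lemma 1 gives $B+1$ disjoint such subtrees, of which $B$ avoid $r$. Apply Lemma 6, with batch size one, to each. □

## 3 Streaming prediction and update via a batched decomposition

### 3.1 Probabilistic and computational preliminaries

Fix $w\ge80\lceil\log n\rceil$. A *field* on $T$ consists of vertex potentials $\phi_v$ and edge potentials $\phi_{vv'}$ with values in $[2^{-w},1]$. The *data* are numbers $h_v\in[-w,w]$, multiples of $2^{-w}$, initially zero. A labeling $u\in\{-1,1\}^{V(T)}$ has probability

$$P(u\mid h)\ \propto\ \prod_v\phi_v(u_v)\,e^{h_v[u_v=1]}\prod_{vv'\in E(T)}\phi_{vv'}(u_v,u_{v'}).$$

An update overwrites one $h_v$, and the value $0$ deletes the observation. A prediction at $v$ returns $P(u_v=1\mid h)$ within additive error $2^{-w}$.

In the *label model* each vertex also has a fixed reliability $c_v\ge0$, and $h_v\in\{-c_v,c_v,0\}$. This is the two-level field of [1] with symmetric observation noise and observations $-1,1,\emptyset$.

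An algorithm has $2^w$ cells of $w$ bits and retains nothing else between actions. Its program and initial memory may depend arbitrarily on $T$ and the field, so preprocessing is not counted. The time of an action is the number of cell reads and writes, and is counted as at least one. The algorithm *has times* $(t_u,t_p)$ if it never errs and every sequence of $a$ updates and $b$ predictions takes expected time at most $at_u+bt_p$.

### 3.2 The prediction and update algorithms

Fix a narrow decomposition. Besides the data, we cache three kinds of quantity.

- For each component $S$, the weight $\beta_S(u_{\partial S})$. It is the sum, over labelings of $S$, of the product of the factors of all vertices in $S$ and all edges meeting $S$.
- For each vertex $v$, the product $\gamma_v$ of the weights $\beta_{S'}$ over components $S'$ with $\partial S'=\{v\}$. These are all children of the component whose block contains $v$.
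- For each component $S$, its *tables*. They give the law of $u_v$ for each $v\in X_S$, and the law of $u_{\partial S'}$ for each child $S'$ with two neighbours, conditional on $u_{\partial S}$.

By the Markov property, $\beta_S$ and the tables of $S$ depend only on the data in $S$. Regard each child with two neighbours as an edge between them. Together with the edges of $T$ on $X_S\cup\partial S$, these form a tree with at most $|X_S|+1$ edges. Summing out the children of $S$ leaves a field on this small tree, whose factors come from $\phi$, $h$, $\gamma$ and the children's $\beta$. Belief propagation on it, once for each labeling of $\partial S$, recomputes $\beta_S$ and the tables from $O(|X_S|)$ stored numbers. Call this Refresh$(S)$.

Figure 1 gives an *eager* and a *lazy* algorithm. They differ only in when $T$ itself is refreshed.

```
Update(v, h):
  h_v ← h;  S ← the component whose block contains v
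  while S ≠ T:
      old ← β_S;  Refresh(S)
      if ∂S = {x}:  γ_x ← γ_x · β_S / old
      S ← parent of S
  if eager:  Refresh(T)

Predict(v):
  if lazy:  Refresh(T)
  let T = S_0, ..., S_j be the components containing v
  for i = 1, ..., j:
      get the law of u on ∂S_i from that on ∂S_(i-1)
      and the tables of S_(i-1)
  get the law of u_v from that on ∂S_j and the tables of S_j
```

*Figure 1: Update and prediction.*

**Theorem 8.** *For every tree $T$, every field on $T$ and every $B\ge1$, there are deterministic algorithms using $O(n)$ cells with worst-case times*

1. *$t_u=O(B\chi_B(T))$ and $t_p=O(\chi_B(T))$;*
2. *$t_u=O(\psi_B(T))$ and $t_p=O(B+\psi_B(T))$.*

*Proof.* Run the eager algorithm on the first decomposition of Lemma 5, and the lazy one on the second. An update refreshes the components whose data have changed, from the bottom up, except that the lazy algorithm defers $T$. Each step of a prediction applies the law of total probability to $O(1)$ table entries. This gives exact answers and the stated times if a cell can hold a real number.

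For finite precision, store $\ln\beta_S$ and the tables rounded to multiples of $\tau=2^{-3w}$. Store $\ln\gamma_v$ as the exact sum of the stored logarithms, so that division is exact subtraction and errors do not accumulate over time. All stored numbers have magnitude $O(nw)$ and fit in $O(1)$ cells.

The error in $\ln\beta_S$ is at most $\tau$ plus the sum of the errors of the children of $S$, hence at most $\tau|S|$. Each table entry therefore has error $O(n\tau)$. A prediction has error $O(n^2\tau)$, which is below $2^{-w}$. □

## 4 Lower bounds

We construct a field in which the marginals reveal a linear function $Kx$ of the data, while the marginal at the root reveals the quadratic form $x^\top Kx$. The linear function limits the speed of predictions, and the quadratic form limits the speed of updates.

Since $t_u,t_p\ge1$, we may assume throughout that the potential in question exceeds any fixed constant. In particular $n$ is large.

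### 4.1 The hard field

Put

$$Q=2^{\lfloor w/80\rfloor},\qquad \epsilon=Q^{-8},\qquad \eta=Q^{-20}.$$

Then $Q\ge n$, $\log Q\ge w/160$ and $2^{-w}\le Q^{-80}$. In the *hard field*, an edge has potential $1$ if its ends agree, $\eta$ if the parent is $1$ and the child is $-1$, and $\eta^2$ in the opposite case. We set $\phi_r(-1)=\eta^2$, and all other vertex potentials equal $1$.

We use data $h_v=-\epsilon x_v$ with $x_v\in\{0,\dots,Q-1\}$ and $x_r=0$. For $a,b\ne r$, let $K(a,b)$ be the number of common ancestors of $a$ and $b$ other than $r$. Let $\Lambda=\ln\big(P(u_r=1\mid h)/P(u_r=-1\mid h)\big)$.

**Lemma 9.** *For $b\neq r$, and for an affine function $\lambda$,*

$$P(u_b=-1\mid h)=\eta\,K(b,b)+\eta\epsilon\,(Kx)_b+O(\eta\epsilon/Q), \tag{2}$$

$$\Lambda=\lambda(x)+\tfrac12\eta\epsilon^2\,x^\top Kx+O(\eta\epsilon^2/Q). \tag{3}$$

*A prediction at $b$ determines the integer $(Kx)_b$. A prediction at $r$ determines $\Lambda$ within $O(\eta\epsilon^2/Q)$.*

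*Proof.* Let $s_c$ be the sum of $x$ over the descendants of $c$, so that $\epsilon s_c\le Q^{-6}$. Measure weights relative to the labeling that is $1$ everywhere. The data change any such weight by a factor of at most two.

Consider first the labelings with $u_r=1$. The one whose only disagreeing edge lies just above $c$ has weight $\eta e^{\epsilon s_c}$. Those with two or more disagreeing edges have total weight $O(n^2\eta^2)$. The labelings with $u_r=-1$ have total weight $\eta^2e^{\epsilon s_r}(1+O(n\eta^2))$, because in each nonconstant one a highest disagreeing edge has potential $\eta^2$. Hence

$$P(u_b=-1\mid h)=\eta\sum_{c\ne r\text{ ancestor of }b}e^{\epsilon s_c}+O(n^2\eta^2),$$

$$\Lambda=2\ln(1/\eta)-\epsilon s_r+\eta\sum_{c\ne r}e^{\epsilon s_c}+O(n^2\eta^2).$$

The sum of $s_c$ over the ancestors $c\ne r$ of $b$ is $(Kx)_b$, and $\sum_{c\ne r}s_c^2=x^\top Kx$. Expand the exponentials to first and second order respectively. The remainders are $O(Q^{-31})$ and $O(Q^{-37})$, and $n^2\eta^2\le Q^{-38}$. This proves (2) and (3).

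Finally, $2^{-w}\le\eta\epsilon/Q$. Since $P(u_r=-1\mid h)=\Theta(\eta^2)$, a prediction at $r$ gives $\Lambda$ within $O(2^{-w}/\eta^2)=O(Q^{-40})$. □

The next lemma is a case of the all-minors matrix-tree theorem [10]. We include a direct proof.

**Lemma 10.** *Let $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ be distinct vertices such that the paths from $a_i$ to $b_i$ are pairwise disjoint and avoid $r$. Then the matrix $(K(a_i,b_j))_{i,j}$ is nonsingular.*

*Proof.* We have $K=GG^\top$, where $G(a,c)$ indicates that $c$ is an ancestor of $a$. The inverse of $G$ maps a function $f$ to $c\mapsto f(c)-f(\text{parent of }c)$, with $f(r)=0$. So $\mathcal L=K^{-1}$ is positive definite, with off-diagonal entries $-1$ on edges and $0$ elsewhere. By Jacobi's identity for complementary minors, it suffices to show that $\mathcal L$ with the rows $b_j$ and the columns $a_i$ deleted is nonsingular.

A nonzero term of that determinant is a bijection $\sigma$ sending each row to the same vertex or to a neighbour. Its arcs form cycles, together with disjoint paths from the $a_i$ to the $b_j$. The edges of these paths form a set whose odd-degree vertices are exactly the $a_i$ and $b_j$, and a tree has only one such edge set. Thus $\sigma$ is forced along the given paths and permutes the set $Y$ of remaining vertices. The determinant is $\pm\det\mathcal L[Y,Y]\ne0$. □

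**Lemma 11.** *Let $S$ be a $\Delta$-ary subtree with $N$ marked vertices. Choose distinct marked vertices $a_1,\dots,a_m,b_1,\dots,b_k$ uniformly at random, where $m\ge16\Delta k$. Consider families of disjoint paths in $S$ that avoid its top, each joining some $a_i$ to some $b_j$. The largest such family has expected size at least $k/2$.*

*Proof.* Apply Lemma 2 with $s=1+\lceil2N/m\rceil\le4N/m$. The probability that $b_j$ lies in the top piece, or shares its piece with another $b_{j'}$, is at most $k\Delta s/N\le1/4$. Given that $b_j$ is outside the top piece, its piece contains no $a_i$ with probability at most $e^{-m(s-1)/N}\le e^{-2}$. So with probability at least $1/2$ neither event occurs, and we join $b_j$ to some $a_i$ inside its own piece. □

In the next two propositions $r$ is unmarked and $4\le M\le Q$. The sequences used update each marked vertex at most once, with a value $x_v\in\{0,\dots,M-1\}$. We fix the algorithm's random bits so that its expected time on our random sequence does not increase.

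### 4.2 Many predictions per update

**Proposition 12.** *Suppose $T$ has a $(B+1)$-ary subtree with $N\ge B+1$ marked vertices. Put $F=32B(B+1)$ and $H=\lfloor\log_F(N/(B+1))\rfloor$. Every algorithm for the hard field satisfies*

$$t_u/B+t_p\ge\frac{H\log M}{24w}.$$

*Proof.* Perform $F^H$ rounds, each consisting of one update and $B$ predictions. All actions are at distinct, uniformly random marked vertices, and the values are independent and uniform. Arrange the rounds in order at the leaves of a complete $F$-ary *time tree*.

Let $J$ be a node in the later half of its siblings, spanning $L$ rounds. Let $I$ be the interval spanned by its earlier siblings. Then $J$ has $BL$ predictions and $I$ has at least $16(B+1)BL$ updates. Lemma 11 gives $\ell$ disjoint paths, avoiding $r$, from vertices $a_i$ updated in $I$ to vertices $b_i$ predicted in $J$, with $\mathbb E\ell\ge BL/2$.

Fix the vertices of all actions, these paths, and all values except the vector $\xi\in\{0,\dots,M-1\}^\ell$ at the $a_i$. Let $C$ be the set of cells that are read in $J$ while their last write lies in $I$. List their addresses and their contents at the end of $I$, in a prefix-free code of length $(2w+1)|C|+1$.

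This list allows $J$ to be replayed without knowing $\xi$. Any other cell read in $J$ either has already been written in $J$ or is unchanged since before $I$. By Lemma 9 the answers give each $(Kx)_{b_j}$, and subtracting the known values leaves $\sum_iK(a_i,b_j)\xi_i$. By Lemma 10 these numbers determine $\xi$. Thus $(2w+1)\mathbb E|C|+1\ge\ell\log M$, which implies $\mathbb E|C|\ge\ell\log M/(6w)$. Averaging over what we fixed gives $\mathbb E|C|\ge BL\log M/(12w)$.

A read is counted for at most one $J$, namely a child of the lowest common ancestor of the read and the preceding write to that cell. Each of the $H$ levels has $F^H/(2L)$ eligible nodes. Hence $F^H(t_u+Bt_p)\ge HBF^H\log M/(24w)$. □

### 4.3 Many updates per prediction

Here the predictions return too few bits to encode the updates. We show instead that a single prediction, at the end of an interval, evaluates a bilinear form of high rank in the earlier and the later updates.

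**Proposition 13.** *Suppose $T$ has $q$ disjoint binary subtrees, each with at least $N\ge64$ marked vertices, and put $H=\lfloor\log N\rfloor$. Every algorithm for the hard field satisfies*

$$t_u+t_p/q\ge\frac{(H-5)\log M}{384w}.$$

*Proof.* Perform $2^H$ rounds. A round gives a uniform value to a fresh, uniformly random marked vertex in each subtree, and then predicts at $r$. Arrange the rounds in a binary time tree.

Let $I$ and $J$ be the earlier and later children of a node, each spanning $L\ge32$ rounds. Apply Lemma 11 in each subtree with $m=L$ and $k=L/32$. We obtain $\ell$ disjoint paths, avoiding $r$, from vertices $a_i$ updated in $I$ to vertices $b_i$ updated in $J$, with $\mathbb E\ell\ge qL/64$. Fix everything except the values $\xi$ at the $a_i$ and $\zeta$ at the $b_i$. The matrix $K'=(K(a_i,b_j))$ is nonsingular by Lemma 10.

*The certificate.* We follow [6, Lemma 4]. Let $W$ be the set of cells written in $I$, let $R$ be the set of cells whose first access in $J$ is a read, and put $C=W\cap R$. The certificate of $(\xi,\zeta)$ lists the addresses of $C$ and their contents at the end of $I$. It also names a set $\Sigma$ of addresses that contains $W$ and avoids $R\setminus W$.

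To name $\Sigma$, take an infinite list of independent uniformly random sets of addresses, and give the index $i$ of the first suitable one in at most $2\log i+1$ bits. This index has mean $2^{|W\cup R|}$. By Jensen's inequality we can fix the list so that the certificate is prefix-free, with expected length at most

$$(2w+1)\,\mathbb E|C|+2\,\mathbb E|W\cup R|+2. \tag{4}$$

Suppose $(\xi,\zeta)$ and $(\xi',\zeta')$ have the same certificate. Consider a cell in the set $R$ of the run $(\xi',\zeta')$. If it is listed, it has the same contents after $I$ under $\xi$ as under $\xi'$. If not, it lies outside $\Sigma$ and neither $\xi$ nor $\xi'$ causes it to be written. So the run $(\xi,\zeta')$ executes $J$ exactly as the run $(\xi',\zeta')$ does.

*Each certificate is rare.* Fix a certificate, and let $\mathcal X$ and $\mathcal Y$ be the two projections of the set of pairs that have it. On $\mathcal X\times\mathcal Y$ the last answer in $J$ depends only on $\zeta$. By Lemma 9, for $\xi,\xi'\in\mathcal X$ and $\zeta,\zeta'\in\mathcal Y$, the values of $\Lambda$ at the end of $J$ satisfy

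$$\Lambda(\xi,\zeta)-\Lambda(\xi',\zeta)-\Lambda(\xi,\zeta')+\Lambda(\xi',\zeta')=O(\eta\epsilon^2/Q). \tag{5}$$

By (3), the left side is $\eta\epsilon^2(\xi-\xi')^\top K'(\zeta-\zeta')+O(\eta\epsilon^2/Q)$. The bilinear expression is an integer, so it is zero.

We finish as in the classical rank bound for inner products. Since $K'$ is nonsingular, the affine dimensions of $\mathcal X$ and $\mathcal Y$ sum to at most $\ell$. An affine space of dimension $d$ contains at most $M^d$ points of $\{0,\dots,M-1\}^\ell$, because some $d$ coordinates determine the point. Therefore $|\mathcal X||\mathcal Y|\le M^\ell$. Each certificate thus has probability at most $M^{-\ell}$, and (4) is at least $\ell\log M$.

*Summation.* Let $t\le2^H(qt_u+t_p)$ be the expected total time. Average over what we fixed, and sum over the $H-5$ levels with $L\ge32$. The terms $\mathbb E|C|$ sum to at most $t$, as in Proposition 12. The terms $\mathbb E|W\cup R|$ sum to at most $t$ on each level. There are at most $2^H\le t$ nodes. On each level the terms $\mathbb E\ell$ sum to at least $q2^H/128$. Hence

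$$(2w+2H+3)\,t\ \ge\ (H-5)\,q\,2^H\log M/128.$$

As $H\le w/80$, the left side is at most $3wt$, and the claim follows. □

### 4.4 The trade-off

**Theorem 14.** *There is an absolute constant $c>0$ such that, for every tree $T$, every algorithm for the hard field on $T$ satisfies, for all $B\ge1$,*

1. *$t_u/B+t_p\ge c\,\chi_B(T)$;*
2. *$t_u+t_p/B\ge c\,\psi_B(T)$.*

*Proof.* Take $M=Q$, so that $\log M\ge w/160$. For part 1, mark all vertices other than $r$ in the subtree given by Lemma 6. Since $1+B/2\ge(B+1)^{1/2}$ and $F\le(B+1)^7$, Proposition 12 applies with $H=\Omega(\chi_B(T))$. For part 2, mark all vertices of the subtrees given by Lemma 7. Proposition 13 applies with $q=B$ and $H=\Omega(\psi_B(T))$. □

Theorems 8 and 14 prove (1). They can also be read in terms of budgets.

**Corollary 15.** *The following hold for the worst field on any tree $T$.*

1. *Let $B\ge\chi_1(T)^2$. With update time $O(B)$, the optimal prediction time is $\Theta(\chi_B(T))$. With prediction time $O(B)$, the optimal update time is $\Theta(\psi_B(T))$.*
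2. *Let $0<\delta<1$. If $t_u\le c\delta\chi_1(T)/2$, then $t_p\ge\lfloor2^{(1-\delta)\chi_1(T)}\rfloor$.*

*Proof.* The lower bounds in part 1 follow from Theorem 14 and $t_u,t_p\ge1$. For the first upper bound use Theorem 8 with batch size $A=\lfloor\sqrt B\rfloor$. Then $A\chi_A(T)\le B$, and $\chi_A(T)\le2\chi_B(T)$ by Lemma 4. For the second use batch size $B$.

For part 2 take $B=\lfloor2^{(1-\delta)\chi_1(T)}\rfloor$. Lemma 4 gives $\psi_B(T)\ge\delta\chi_1(T)$. So Theorem 14 gives $t_p/B\ge c\delta\chi_1(T)-t_u\ge t_u\ge1$. □

### 4.5 Labels as data and as answers

A label carries little information, but the choice of the vertex that receives it can carry a number. A similar device is used in [9].

**Theorem 16.** *Fix $\kappa>0$. In the label model, part 1 of Theorem 14 holds whenever $\chi_B(T)\log(B+1)\ge\kappa w$, and part 2 holds whenever $\psi_B(T)\ge\kappa w$. The constant depends on $\kappa$, and the field may depend on $B$.*

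*Proof.* Lemmas 6 and 7 give $\Delta$-ary subtrees with at least $N$ vertices each, where $\Delta=B+1$ for part 1 and $\Delta=2$ for part 2. By hypothesis $\log N=\Omega(\kappa w)$, and we may assume that $N$ is large and $N\ge\Delta^{10}$. Put $M=\min\{Q,\lfloor\sqrt N\rfloor\}$.

Apply Lemma 2 to each subtree, with all vertices marked and $s=M$. This gives $m\ge N/(\Delta M)\ge N^{2/5}$ pieces. Fewer than $m/3$ of them have three or more child pieces. So at least $m/2$ pieces other than the top one have at most two child pieces; call these *good*.

Modify the hard field by giving every edge inside a good piece potential $\eta^2$ for either kind of disagreement. Give $M$ vertices of each good piece the reliabilities $0,\epsilon,\dots,(M-1)\epsilon$, and all other vertices reliability $0$. Let $T'$ be obtained from $T$ by contracting the good pieces, and mark only the contracted vertices. The chosen subtrees remain disjoint and $\Delta$-ary, and each has at least $N^{2/5}/2$ marks.

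Placing the label $-1$ at one vertex of a good piece gives the contracted vertex any desired value in $\{0,\dots,M-1\}$. Labelings that disagree inside a good piece contribute only to the error terms in the proof of Lemma 9. So that lemma holds with the matrix $K$ of $T'$, where a prediction at a contracted vertex is made at any fixed vertex of its piece.

Propositions 12 and 13 use nothing else about the field. They apply with $H$ of the same order as before and with $\log M=\Omega_\kappa(w)$. □

For bounded degree and $w=O(\log n)$, the first hypothesis holds for all $B$. The second holds for $B\le n^{1-\delta}$ with any fixed $\delta>0$. On such trees, update time $o(\log n)$ therefore forces prediction time $n^{1-o(1)}$ in the label model.

The hypotheses cannot simply be dropped. Consider the example of [1], in which $n/\log n$ paths of length $\log n$ meet at a centre, so that $\chi_1=\Theta(\log\log n)$. The labels of one path fit in a cell. If we also store the label of the centre and the sum of the rounded log-messages into it, both actions take $O(1)$ probes.

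**Theorem 17.** *For real-valued data, part 2 of Theorem 14 holds, with a smaller absolute constant, even if a prediction returns only the more probable label. Either label may be returned when the marginal is within $2^{-w}$ of $1/2$.*

*Proof.* Let $q_0$ be a large constant. By Lemma 2, each subtree given by Lemma 7 contains $q_0$ disjoint subtrees whose sizes are a constant fraction of its own. Run the proof of Proposition 13 on these $q=q_0B$ subtrees, with $M=Q$.

Put $\theta=\eta\epsilon^2/Q$, and let $\Lambda$ still denote the log-odds at $r$ when $h_r=0$. Replace the prediction in each round by four actions: set $h_r=g$, predict at $r$, set $h_r=g'$, and predict at $r$. Choose admissible values, as functions of the current $x$, with

$$\Lambda+g\in[\theta,2\theta],\qquad \Lambda+g'\in[-2\theta,-\theta].$$

These exist because $0\le\Lambda\le w/2$ and $2^{-w}\le\theta$. The two answers must then be $1$ and $-1$.

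Append to the certificate the $2L$ root values used in $J$, which take at most $4wL$ bits. For any pair in $\mathcal X\times\mathcal Y$, consider the run that uses these root values in $J$. As before, it executes $J$ exactly as a run having this certificate does, so its last two answers are $1$ and $-1$. The algorithm is correct on this run and $g-g'\le4\theta$. Hence $\Lambda=-g+O(\theta)$ throughout $\mathcal X\times\mathcal Y$, where $g$ is the value for the last round of $J$. This gives (5), and again each certificate has probability at most $Q^{-\ell}$.

For large $q_0$, the extra $4wL$ bits are at most half of $\mathbb E\ell\,\log Q\ge q_0Lw/(64\cdot160)$. The same summation yields $(q+2)t_u+2t_p=\Omega(q\,\psi_B(T))$, which proves the theorem. □
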